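\documentclass{amsart}
\usepackage{amssymb,amsmath,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\begin{document}

\title{Exact Approximation Ratios of Local Minima in Weighted Low-rank Approximation}
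\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine by what factor a local minimum of a weighted low-rank approximation problem can exceed the global minimum. With the regularizer $\lambda\|P\|_F^2$ and weights at most $(\kappa-1)\lambda$, the worst factor is $1+(\kappa-1)^2/\kappa$. Without regularization, and with positive weights of ratio at most $\kappa<3$, it is $(\kappa+1)^2/(3-\kappa)^2$. We also find the exact factors against competitors of smaller rank. The matching examples use two weight values and rely on a matrix version of port-based teleportation. For the regularized problem, improving the relative error of local minima by more than an absolute constant factor is NP-hard.
\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}

This paper concerns the quality of the local minima of the two problems below. In both, $\kappa>1$ is fixed, $A=[a_{i,j}]$ and $W=[w_{i,j}]$ are given matrices in $\R^{m\times n}$, and $1\le k\le\min\{m,n\}$.

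\begin{problem}[Regularized Weighted Low-Rank Approximation]\label{prob-reg}
Assume that $\lambda>0$ and $0\le w_{i,j}\le(\kappa-1)\lambda$. Over all $P=[p_{i,j}]$ with $\rank P\le k$, minimize
\begin{equation}\label{eq-F}
F(P)=\sum_{i,j}w_{i,j}(a_{i,j}-p_{i,j})^2+\lambda\|P\|_F^2 .
\end{equation}
\end{problem}

\begin{problem}[Weighted Low-Rank Approximation with Positive Weights]\label{prob-pos}
Assume that $\lambda=0$ and $\mu\le w_{i,j}\le\kappa\mu$ for some $\mu>0$. Minimize \eqref{eq-F} over all $P$ with $\rank P\le k$.
\end{problem}

Up to scaling, these are Problems 1.2 and E.1 of Xu, Yang and Wu \cite{XYW}. The regularizer also appears in \cite{KM}. Weights whose positive values all agree are called binary, and they model matrix completion. Let $V_k(\R^m)$ be the Stiefel manifold of $m\times k$ matrices with orthonormal columns. The algorithms of \cite{XYW} descend the function
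\[
G(U,\mathbf{x},V)=F(U\diag(\mathbf{x})V^T)\quad\text{on}\quad V_k(\R^m)\times\R^k\times V_k(\R^n),
\]
and their limit points are proved to be stationary. The convergence theorems do not compare the cost at such a point with the optimal cost, even when the point is a local minimizer. This raises the following question.

\begin{problem}\label{prob-main}
In terms of $\kappa$, how large can the ratio between a local minimum and the global minimum of $G$ be?
\end{problem}

We prove that the supremum of this ratio is
\[
1+\frac{(\kappa-1)^2}{\kappa}\ \text{ for Problem \ref{prob-reg}},\qquad\qquad
\left(\frac{\kappa+1}{3-\kappa}\right)^2\ \text{ for Problem \ref{prob-pos} with }\kappa<3.
\]
Nothing is assumed about $A$ or about the pattern of the weights.

Weighted low-rank approximation is NP-hard (\cite{GG}) and has non-global local minima (\cite{SJ}). Such minima can be excluded for random patterns and incoherent low-rank data, with a different regularizer (\cite{GLM}). The results closest to ours are two sharp thresholds for general convex costs of condition number $\kappa$, both of which compare the search rank $k$ with a rank $r\le k$. If $\kappa<\sqrt{k/r}$, then a local minimizer is at least as good as every matrix of rank $r$ (\cite{HLB}, \cite{LB}). If $\kappa<1+2\sqrt{k/r}$ and the minimizer without the rank constraint has rank $r$, then there are no spurious local minima. The latter is due to Zhang \cite{Zhang} in the semidefinite case. McRae and Zhang \cite{MZ} treat rectangular and noisy problems, and bound the distance to the ground truth. For quadratic costs, we find the exact ratio of cost values in the whole range between these two thresholds. For Problem \ref{prob-reg}, we find it for every $\kappa$.

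\textbf{Overview and main contributions.}
In Section \ref{sec-upper}, we bound the cost of a local minimizer against that of any matrix of rank $r\le k$ (Theorem \ref{thm-upper}).

In Section \ref{sec-sharp}, we show that these bounds are exact (Theorem \ref{thm-sharp}). Theorems \ref{thm-upper} and \ref{thm-sharp} together form our main result. Extremal examples are easy to find among general quadratic costs, and the difficulty is to realize them with entrywise weights. We do this by tensoring with large identity matrices. One ingredient, Lemma \ref{lemma-separate}, is a real form of a theorem of Beigi and K\"onig \cite{BK} on nonlocal quantum measurements, which builds on \cite{IH} and \cite{Vaidman}. It reproduces the values of the cost but gives no control of the Hessian. A second construction, from a conference matrix, supplies that control.

In Section \ref{sec-compare}, we compare local minimizers of Problem \ref{prob-reg} with polynomial-time algorithms. A spectral initialization reduces the bound on the relative error by a factor of $4$, and no efficient algorithm gains more than a constant factor unless $\mathrm{P}=\mathrm{NP}$.

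Appendices \ref{app-upper}, \ref{app-sharp} and \ref{app-compare} contain the proofs for these three sections.

\section{Upper Bounds for Local Minima}\label{sec-upper}

\subsection{Notation and Stable Points}
We write $\ip{X}{Y}=\Tr(X^TY)$, $\|X\|_2$ for the spectral norm, $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values, and $\odot$ for the entrywise product. Put $\|X\|_{(r)}^2=\sum_{l\le r}\sigma_l(X)^2$, and $\|X\|_M^2=\ip{X}{M\odot X}$ for a matrix $M$ with nonnegative entries. For a set $\Lambda$ of positions, $X_\Lambda$ agrees with $X$ on $\Lambda$ and is zero elsewhere.

Set $\mu=\lambda$ in Problem \ref{prob-reg}, and $L=\kappa\mu$ in both problems. Then the entries of $H=[w_{i,j}+\lambda]$ lie in $[\mu,L]$. The \emph{residual} at $P$ is $R=R(P)=W\odot(A-P)-\lambda P$, and
\begin{equation}\label{eq-expand}
F(P+E)=F(P)-2\ip{R}{E}+\|E\|_H^2 .
\end{equation}

\begin{definition}
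A matrix $P$ of rank at most $k$ is \emph{stable} if $P^TR=0$, $RP^T=0$ and $\|R\|_2\le L\sigma_k(P)$.
\end{definition}

For the factorization $P=XY^T$, this condition is derived in \cite{HLB}. The parametrization used in $G$ degenerates at repeated and zero singular values (see \cite{LKB}), so it needs its own argument.

\begin{lemma}\label{lemma-stable}
Let $(U,\mathbf{x},V)$ be a local minimizer of $G$, or a stationary point with positive semidefinite Hessian and no zero entry in $\mathbf{x}$. Then $U\diag(\mathbf{x})V^T$ is stable.
\end{lemma}

By continuity, a local minimizer of $F$ among matrices of rank at most $k$ lifts to a local minimizer of $G$. So it is stable too.

\subsection{An Approximation Theorem}
For $\rho\ge1$, define
\[
\Gamma_1(\kappa,\rho)=\max\left\{1,\ \frac{\kappa^3+\rho}{\kappa^2+\kappa\rho}\right\},\qquad
\Gamma_2(\kappa,\rho)=\max\left\{1,\ \frac{\kappa+1}{1+2\sqrt\rho-\kappa}\right\}^2,
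\]
where the second formula applies if $\kappa<1+2\sqrt\rho$. Otherwise set $\Gamma_2(\kappa,\rho)=\infty$.

\begin{theorem}\label{thm-upper}
Let $1\le r\le k$ and $\rho=k/r$. Assume that $P$ is stable and $\rank Q\le r$. Then:
\begin{enumerate}
\item in Problem \ref{prob-reg}, $F(P)\le\Gamma_1(\kappa,\rho)F(Q)$;
\item in Problem \ref{prob-pos}, $F(P)\le\Gamma_2(\kappa,\rho)F(Q)$ provided that $\kappa<1+2\sqrt\rho$.
\end{enumerate}
\end{theorem}

The case $r=k$ gives the two ratios in Section \ref{sec-intro}. The proof also applies when $X\mapsto W\odot X$ is replaced by any self-adjoint operator with the same spectral bounds.

The algorithms of \cite{XYW} may stop at saddle points, which need not be stable. This can be repaired by following them with the iteration of Srebro and Jaakkola \cite{SJ}.

\begin{corollary}\label{cor-EM}
Let $\rank P_0\le k$, and let $P_{t+1}$ be a nearest matrix of rank at most $k$ to $P_t+R(P_t)/L$ in the Frobenius norm. Then $F(P_t)$ is non-increasing, $\{P_t\}$ is bounded, and every limit point obeys the bounds of Theorem \ref{thm-upper}.
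\end{corollary}

\section{Worst-Case Weights for Problems \ref{prob-reg} and \ref{prob-pos}}\label{sec-sharp}

The proof of Theorem \ref{thm-upper} suggests what an extremal example looks like. The matrices $P$ and $Q$ have orthogonal row spaces and orthogonal column spaces. In the plane they span, one prescribed direction gets the largest weight and the perpendicular direction gets the smallest. All directions that mix the singular vectors of $P$ and $Q$ get the largest weight. The next lemma handles the requirement on the plane.

\begin{lemma}[cf.\ \cite{BK}]\label{lemma-separate}
Let $\cS$ be a subspace of $\R^{n\times n}$ and $0<\ve<1$. There are an integer $N$, matrices $\cU,\cV$ with $nN$ orthonormal columns, and a set $\Lambda$ of positions such that $\Psi(X)=\cU(X\otimes I_N)\cV^T$ satisfies
\[
\|\Psi(X)_\Lambda\|_F\le\ve\|\Psi(X)\|_F\ \text{ for }X\in\cS,\qquad
\|\Psi(X)_{\Lambda^c}\|_F\le\ve\|\Psi(X)\|_F\ \text{ for }X\in\cS^\perp .
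\]
\end{lemma}

Tensoring creates many mixing directions that are not of the form $X\otimes I_N$. The following proposition controls all of them at once.

\begin{proposition}\label{prop-frame}
Let $\rho\ge1$ be rational, let $z,z^\perp$ be an orthonormal basis of $\R^2$, and let $0<\ve<1$. There are integers $m,n,k,r$ with $k/r=\rho$, matrices $[U,U']\in V_{k+r}(\R^m)$ and $[V,V']\in V_{k+r}(\R^n)$, where $U$ and $V$ have $k$ columns, and a set $\Lambda$ of positions such that:
\begin{enumerate}
\item the isometry $Z:\R^2\to\R^{m\times n}$, $Z(x_1,x_2)=\frac{x_1}{\sqrt k}UV^T+\frac{x_2}{\sqrt r}U'V'^T$, satisfies $\|Z(z)_\Lambda\|_F\le\ve$ and $\|Z(z^\perp)_{\Lambda^c}\|_F\le\ve$;
\item $\|C_\Lambda\|_F\le\ve\|C\|_F$ for every matrix of the form $C=U'XV^T+UYV'^T$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm-sharp}
Let $\kappa>1$ and let $\rho\ge1$ be rational.
\begin{enumerate}
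\item For every $\Gamma<\Gamma_1(\kappa,\rho)$, some instance of Problem \ref{prob-reg} with binary weights has a strict local minimizer $P$ and a matrix $Q$ of rank at most $k/\rho$ such that $F(P)>\Gamma F(Q)$.
\item For every $\Gamma<\Gamma_2(\kappa,\rho)$, the same holds for some instance of Problem \ref{prob-pos} whose weights take at most two values.
\end{enumerate}
\end{theorem}

Here $P$ is a local minimizer among matrices of rank at most $k$, so each of its lifts is a local minimizer of $G$. This completes the answer to Problem \ref{prob-main}.

\begin{remark}
For Problem \ref{prob-pos} with $\rho=1$, the constant already appears in dimension two, with weights of the kind used in \cite{LZT}. For example, let
\[
W=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad
A=\frac12\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\quad
P=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad
Q=\frac56\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
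\]
Then $P$ is stable for $k=1$, and $F(P)/F(Q)=9=\Gamma_2(2,1)$. Our examples for Problem \ref{prob-reg} have large $k$. We do not determine its worst ratio for a fixed $k$.
\end{remark}

\section{Comparison with Polynomial-Time Algorithms}\label{sec-compare}

This section concerns Problem \ref{prob-reg}. Let $F_*$ be its minimum. By Theorem \ref{thm-upper}, every local minimizer has relative error at most $(\kappa-1)^2/\kappa$. A monotone method, such as the line search of \cite{XYW}, has a better guarantee if it is started at the following point.

\begin{proposition}\label{prop-svd}
If $P_0$ is a rank-$k$ truncated singular value decomposition of $(W\odot A)/L$, then $F(P_0)\le\big(1+\frac{(\kappa-1)^2}{4\kappa}\big)F_*$.
\end{proposition}

The dependence on $\kappa$ cannot be improved, either for $\kappa$ near $1$ or for large $\kappa$.

\begin{theorem}\label{thm-hard}
There is an absolute constant $c>0$ such that, for every fixed $\kappa>1$, it is NP-hard to approximate $F_*$ within the factor $1+c(\kappa-1)^2/\kappa$. This holds for binary weights, with $k$ part of the input.
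\end{theorem}

\begin{remark}
The Netflix experiments of \cite{XYW} use binary weights $1/278338$ and $\lambda=10^{-2},10^{-4},10^{-6}$. In these three settings, Theorem \ref{thm-upper} places every local minimum of the regularized cost within the factors $1+1.3\cdot10^{-7}$, $1.0013$ and $3.82$ of the optimum. It makes no claim about the unregularized cost, which is the quantity plotted there.
\end{remark}

\appendix

\section{Proofs for Results in Section \ref{sec-upper}}\label{app-upper}

\begin{proof}[Proof of Lemma \ref{lemma-stable}]
After changing signs and reordering, assume $x_1\ge\dots\ge x_k\ge0$. Let $u_l,v_l$ be the columns of $U,V$, let $P=U\diag(\mathbf{x})V^T$, and let $K=U^TRV$. Since $\partial G/\partial x_l=-2u_l^TRv_l$, we have $K_{l,l}=0$. We use the following observation.

\smallskip
$(*)$ If a smooth curve $(U(t),\mathbf{x},V(t))$ through our point leaves $P$ unchanged, then $\frac{d}{dt}u_l(t)^TRv_l(t)=0$ at $t=0$.
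\smallskip

Indeed, the Hessian form vanishes on the velocity of the curve. As the Hessian is semidefinite, the velocity lies in its kernel, so the mixed derivative with respect to $t$ and $x_l$ is zero.

Rotate $u_l$ towards a unit vector $a$ with $U^Ta=0$. We get $a^TRv_l=0$, from stationarity if $x_l>0$ and from $(*)$ if $x_l=0$. Likewise $u_l^TRb=0$ whenever $V^Tb=0$. For $j\ne l$, rotating the pair $(u_l,u_j)$ in its plane, or the pair $(v_l,v_j)$, gives
\[
x_lK_{j,l}=x_jK_{l,j},\qquad x_lK_{l,j}=x_jK_{j,l}.
\]
If $x_l\ne x_j$, both entries vanish. If $x_l=x_j>0$, the entries are equal, and $(*)$ for the simultaneous rotation shows that their sum is zero. If $x_l=x_j=0$, then $(*)$ for the two separate rotations shows that both vanish. Hence $U^TR=0$ and $RV=0$.

Suppose $R\neq0$, and let $a,b$ be unit vectors with $a^TRb=\|R\|_2$. Then $U^Ta=0$ and $V^Tb=0$. Replace the term $x_ku_kv_k^T$ of $P$ by $y(u_k+ta)(v_k+tb)^T$. After normalizing the two vectors, this is a smooth family of points on the manifold. If $x_k>0$, take $y=x_k$. By \eqref{eq-expand}, the cost changes by at most $2t^2x_k(Lx_k-\|R\|_2)+O(|t|^3)$, so $\|R\|_2\le Lx_k$. If $x_k=0$, the cost changes by $-2yt^2\|R\|_2+O(y^2)$. This is negative for $0<y\ll t^2$, contradicting local minimality.
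\end{proof}

\begin{lemma}\label{lemma-swap}
Let $P$ be stable, $\rho=k/r\geq 1$ and $t>0$. There is a number $e$ such that
\[
0\le e\le\min\{\|R\|_F^2,\ L^2\|P\|_F^2/\rho\}\qquad\text{and}\qquad
\|P+tR\|_{(r)}^2\le\|P\|_F^2+(t^2-\rho/L^2)e .
\]
\end{lemma}

\begin{proof}
If $R=0$, take $e=0$. Otherwise $\rank P=k$, and the nonzero singular values of $P+tR$ are those of $P$ together with those of $tR$. Suppose that $l$ of the largest $r$ come from $tR$, and put $e=\|R\|_{(l)}^2\le lL^2\sigma_k(P)^2$. Then $k-r+l\ge\rho l$ singular values of $P$ are not among the largest $r$. Their squares add up to at least $\rho l\sigma_k(P)^2\ge\rho e/L^2$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
(1) Scale $F$ so that $\lambda=1$ and $L=\kappa$. Let $S=W\odot(A-P)=P+R$, and take $e$ from Lemma \ref{lemma-swap} with $t=1$. Since $\ip{S}{P}=\|P\|_F^2$, we have $F(P)=\ip SA$. Therefore
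\[
F(P)=\ip{S}{A-Q}+\ip SQ\le\|A-P\|_W\|A-Q\|_W+\|S\|_{(r)}\|Q\|_F .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq-dual}
F(P)^2\le F(Q)\big(\|A-P\|_W^2+\|S\|_{(r)}^2\big)\le F(Q)\big(F(P)+(1-\rho/\kappa^2)e\big).
\end{equation}
This proves the claim if $\rho\ge\kappa^2$. Otherwise, use $w_{i,j}\le\kappa-1$ to get
\[
F(P)\ge\frac{\|S\|_F^2}{\kappa-1}+\|P\|_F^2=\frac{\kappa\|P\|_F^2+\|R\|_F^2}{\kappa-1}\ge\frac{\rho+\kappa}{\kappa(\kappa-1)}\,e .
\]
Substituting this into \eqref{eq-dual}, we obtain
\[
F(P)\le\left(1+\frac{(\kappa-1)(\kappa^2-\rho)}{\kappa(\kappa+\rho)}\right)F(Q)=\Gamma_1(\kappa,\rho)F(Q).
\]

(2) If $R=0$, then $F(P)=0$. Otherwise scale $W$ so that $L=1$, and then scale $A,P,Q$ so that $\|R\|_F=1$. Let $M=[1/w_{i,j}]$, whose entries lie in $[1,\kappa]$. Then $A-P=M\odot R$ and $F(P)=\|R\|_M^2$. Put $s=\sqrt\rho$ and $E=Q-P$. For $t\ge s$, the Eckart--Young Theorem and Lemma \ref{lemma-swap} give
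\[
\|E-tR\|_F^2=\|P+tR-Q\|_F^2\ge\|P\|_F^2+t^2-\|P+tR\|_{(r)}^2\ge s^2 .
\]
Choose $t\ge s$ to minimize the left side. Put $Y=(E-tR)/\|E-tR\|_F$ and $c=\ip YR$. Minimality gives $-1\le c\le0$ and $(t-s)c=0$. Thus
\begin{equation}\label{eq-ray}
\ip YE\ge s+tc=s(1+c).
\end{equation}
Let $\gamma=\Gamma_2(\kappa,\rho)^{-1/2}\in(0,1]$, so that $(1+\gamma)\kappa-(1-\gamma)\le2s$. By the inequality of arithmetic and geometric means,
\begin{align*}
\ip{Y}{M\odot R}+\gamma\|Y\|_M\|R\|_M
&\le\tfrac{1+\gamma}{4}\|Y+R\|_M^2-\tfrac{1-\gamma}{4}\|Y-R\|_M^2\\
&\le\tfrac{1+\gamma}{2}\kappa(1+c)-\tfrac{1-\gamma}{2}(1-c)\ \le\ s(1+c),
\end{align*}
where the last step uses $1-c\ge1+c$. Combining this with \eqref{eq-ray}, we get
\[
\gamma\|Y\|_M\|R\|_M\le\ip{Y}{E-M\odot R}=\ip{Y}{Q-A}\le\|Y\|_M\sqrt{F(Q)} .
\]
Hence $\gamma^2F(P)\le F(Q)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-EM}]
For $\rank P\le k$, define
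\[
\phi(P)=L\min_{\rank Q\le k}\|P+R(P)/L-Q\|_F^2-\|R(P)\|_F^2/L .
\]
This function is continuous and nonpositive, and \eqref{eq-expand} gives $F(P_{t+1})\le F(P_t)+\phi(P_t)$. Since $F$ is nonnegative with bounded sublevel sets, $\{P_t\}$ is bounded and $\phi(P_t)\to0$. So each limit point $P$ is a nearest matrix of rank at most $k$ to $P+R/L$. By the equality case of the Eckart--Young Theorem (\cite[Theorem F.1]{XYW}), $P$ is a truncated singular value decomposition of $P+R/L$. This says that $P$ is stable.
\end{proof}

\section{Proofs for Results in Section \ref{sec-sharp}}\label{app-sharp}

The next proof follows the two teleportation steps of \cite{BK}, written in terms of real matrices.

\begin{proof}[Proof of Lemma \ref{lemma-separate}]
Let $D=n^2$, fix an integer $l\ge D^3/\ve^2$, and put $N=nD^l$. Choose an orthonormal basis $B_1,\dots,B_D$ of $\R^{n\times n}$ contained in $\cS\cup\cS^\perp$, and let $c\in\R^D$ be the coordinate vector of $X$. Write $\vect X=\sum X_{a,b}\,e_a\otimes e_b$. For each of the $g=2^nn!$ signed permutation matrices $\pi$, there is an orthogonal matrix $O_\pi$, independent of $X$, with
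\[
(X\otimes I_n)\vect\pi=\vect(X\pi)=O_\pi c .
\]
Since $\frac ng\sum_\pi(\vect\pi)(\vect\pi)^T=I_D$, the block row $\cV^T=\sqrt{n/g}\,[\vect\pi\otimes O_\pi^{\otimes l}]_\pi$ has orthonormal rows. Moreover,
\begin{equation}\label{eq-blocks}
(X\otimes I_N)\cV^T=\sqrt{n/g}\,[O_\pi c\otimes O_\pi^{\otimes l}]_\pi .
\end{equation}

Define $T:(\R^D)^{\otimes(l+1)}\to\bigoplus_{t=1}^l(\R^D)^{\otimes(l-1)}$ by
\[
T(y_0\otimes y_1\otimes\dots\otimes y_l)=\sqrt{D/l}\,\Big(\ip{y_0}{y_t}\bigotimes_{s\ne0,t}y_s\Big)_{t=1}^l .
\]
The columns of \eqref{eq-blocks} are indexed by $(\pi,\eta)$ with $\eta\in\{1,\dots,D\}^l$. Column $(\pi,\eta)$ is proportional to $O_\pi c\otimes O_\pi e_{\eta_1}\otimes\dots\otimes O_\pi e_{\eta_l}$. So the $t$-th component of its image under $T$ is $c_{\eta_t}$ times a vector independent of $X$. Let $\Lambda$ consist of the positions in component $t$ and column $(\pi,\eta)$ for which $B_{\eta_t}\in\cS^\perp$. Then $T(X\otimes I_N)\cV^T$ vanishes on $\Lambda$ if $X\in\cS$, and on $\Lambda^c$ if $X\in\cS^\perp$.

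It remains to replace $T$ by an isometry. We have $T^TT=\frac1l\sum_tM_t$, where $M_t$ is $D^2$ times the orthogonal projection onto the span of $\sum_ae_a\otimes e_a$ in the factors $0$ and $t$, tensored with the identity in the other factors. Let $\tau$ be the trace divided by the dimension $D^{l+1}$. The normalized partial trace of $M_t$ over factor $t$ is the identity. Hence $\tau(M_t)=1$, $\tau(M_sM_t)=1$ for $s\ne t$, and $\tau(M_t^2)=D^2$. It follows that
\[
\tau\big((T^TT-I)^2\big)=(D^2-1)/l .
\]
Since $l\ge D^2$, the matrix $T$ has at least as many rows as columns. So it has a polar decomposition $T=\cU(T^TT)^{1/2}$ in which $\cU$ has orthonormal columns. Using $|\sigma-1|\le|\sigma^2-1|$ for each singular value, we get $\|T-\cU\|_F^2\le D^{l+3}/l\le\ve^2D^l$. Every block $Y$ of \eqref{eq-blocks} has $\|Y\|_F^2=D^l\|Y\|_2^2$, so $\|(T-\cU)Y\|_F\le\ve\|Y\|_F$. Summing the squares over all blocks completes the proof.
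\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-frame}]
\emph{Step 1: two projections.} Let $C_6$ be the Paley conference matrix of order $6$. It is symmetric, has zero diagonal and entries $\pm1$ elsewhere, and satisfies $C_6^2=5I$. The matrices $\Pi_\pm=\frac12(I\pm C_6/\sqrt5)$ are projections of rank $3$, and their corresponding entries have equal absolute values. Write $\Pi_\pm=U_\pm U_\pm^T$ with $U_\pm\in V_3(\R^6)$.

The six functionals $K\mapsto(U_-KU_+^T)_{i,i}$ on $\R^{3\times3}$ have Gram matrix $\Pi_-\odot\Pi_+=\frac3{10}I-\frac1{20}J$, where $J$ is the all-ones matrix. So the diagonal carries at most $\frac3{10}$ of the squared norm of $U_-KU_+^T$. In contrast, it carries exactly half of the squared norm of $\Pi_\pm$.

We amplify this difference. For $i,j\in\{1,\dots,6\}^d$, let $h(i,j)$ be the number of coordinates in which they agree, and let $\cT=\{(i,j):h(i,j)\ge2d/5\}$. Under the probability distribution $\omega_{i,j}=3^{-d}(\Pi_+^{\otimes d})_{i,j}^2$, the variable $h$ is binomial with parameters $d$ and $\frac12$. Hence $\omega(\cT^c)\to0$ as $d\to\infty$. On the other hand, for $Y=U_-^{\otimes d}K(U_+^{\otimes d})^T$, the quadratic form $K\mapsto\sum_{i,j}(3/2)^{h(i,j)}Y_{i,j}^2$ is the $d$-th tensor power of a positive form of norm at most $1.15$. So
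\[
\|Y_\cT\|_F^2\le\big(1.15/1.5^{2/5}\big)^d\|Y\|_F^2 .
\]
Since $1.15^5<1.5^2$, we can fix $d$ such that
\begin{equation}\label{eq-typical}
\omega(\cT^c)\le\ve^2/4\qquad\text{and}\qquad\|Y_\cT\|_F\le\tfrac\ve2\|Y\|_F\ \text{ for all such }Y .
\end{equation}

\emph{Step 2: the construction.} Write $\rho=k_0/r_0$ and split $I_{k_0+r_0}=[\iota,\iota']$ into $k_0$ and $r_0$ columns. Put $U_1=U_+^{\otimes d}\otimes\iota$ and $U_1'=U_-^{\otimes d}\otimes\iota'$, so that $[U_1,U_1']$ has orthonormal columns. Define
\[
Z_1(x)=3^{-d/2}\Big(\frac{x_1}{\sqrt{k_0}}\,\Pi_+^{\otimes d}\otimes\iota\iota^T+\frac{x_2}{\sqrt{r_0}}\,\Pi_-^{\otimes d}\otimes\iota'\iota'^T\Big).
\]
Let $E_i=e_ie_i^T\otimes I_{k_0+r_0}$ for $i\in\{1,\dots,6\}^d$. The entries of $\Pi_+^{\otimes d}$ and $\Pi_-^{\otimes d}$ agree up to sign, so $x\mapsto E_iZ_1(x)E_j$ is $\sqrt{\omega_{i,j}}$ times an isometry. Consequently, if $\cS$ is the span of all the matrices $E_iZ_1(z)E_j$, then every $E_iZ_1(z^\perp)E_j$ lies in $\cS^\perp$.

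Apply Lemma \ref{lemma-separate} to $\cS$ and $\ve/2$, obtaining $N,\cU,\cV,\Psi$ and a set $\Lambda_0$. Stack the matrices $\cU(E_i\otimes I_N)$ vertically to form $\tilde\cU$, and form $\tilde\cV$ from $\cV$ in the same way. Both have orthonormal columns. For any matrix $Y$, block $(i,j)$ of $\tilde\cU Y\tilde\cV^T$ is $\cU(E_i\otimes I_N)Y(E_j\otimes I_N)\cV^T$, which has the same norm as block $(i,j)$ of $Y$. Set
\[
[U,U']=\tilde\cU\,[U_1\otimes I_N,\ U_1'\otimes I_N],\qquad
[V,V']=\tilde\cV\,[U_1\otimes I_N,\ U_1'\otimes I_N].
\]
Thus $k=3^dNk_0$ and $r=3^dNr_0$. Let $\Lambda$ consist of a copy of $\Lambda_0$ in each block $(i,j)\in\cT$.

\emph{Step 3: verification.} Block $(i,j)$ of $Z(x)$ is $N^{-1/2}\Psi(E_iZ_1(x)E_j)$. Hence $\|Z(z)_\Lambda\|_F^2\le\ve^2/4$ and $\|Z(z^\perp)_{\Lambda^c}\|_F^2\le\ve^2/4+\omega(\cT^c)$, which proves (1).

The blocks of $U'XV^T$ have the same norms as those of $(U_1'\otimes I_N)X(U_1\otimes I_N)^T$. Fix a position within the blocks of the latter matrix and let $(i,j)$ vary. The resulting matrix has the form $U_-^{\otimes d}K(U_+^{\otimes d})^T$. By \eqref{eq-typical}, the blocks in $\cT$ therefore carry at most a fraction $\ve^2/4$ of $\|U'XV^T\|_F^2$. The same holds for $UYV'^T$, since $\cT$ is symmetric. These two matrices are orthogonal to each other, so (2) follows.
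\end{proof}

\begin{lemma}\label{lemma-local}
Let $0<\theta<1$ and $3\ve\kappa<\min\{1,(1-\theta)\kappa\}$. Let $U,U',V,V',Z,\Lambda$ be as in Proposition \ref{prop-frame}. Assume that the entries of $H$ are at least $1$ on $\Lambda$ and equal to $\kappa$ off $\Lambda$. Assume also that the residual at $P=Z(\sqrt\rho,0)$ is $R=Z(0,\theta\kappa)+R'$, where $U^TR'=0$, $R'V=0$ and $\|R'\|_2\le\ve\kappa/\sqrt r$. Then $P$ is a strict local minimizer of $F$ among matrices of rank at most $k$.
\end{lemma}

\begin{proof}
Note that $P=UV^T/\sqrt r$. By the Schur complement formula, each nearby matrix of rank at most $k$ has the form $P+T+\sqrt r\,\xi\zeta^T+O(\|T\|_F^3)$, where
\[
T=UKV^T+\xi V^T+U\zeta^T,\qquad U^T\xi=0,\quad V^T\zeta=0 .
\]
By \eqref{eq-expand}, it suffices to show that $\|T\|_H^2-2\sqrt r\ip{R}{\xi\zeta^T}$ is positive definite in $T$. Let $C=U'U'^T\xi V^T+U\zeta^TV'V'^T$, which is an orthogonal projection of $T$. Then
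\[
2\sqrt r\ip{R}{\xi\zeta^T}\le2\theta\kappa\ip{U'^T\xi}{V'^T\zeta}+2\ve\kappa\|\xi\|_F\|\zeta\|_F\le\theta\kappa\|C\|_F^2+\ve\kappa\|T\|_F^2 .
\]
Part (2) of Proposition \ref{prop-frame} gives $\|C\|_F^2=\ip TC\le(\|T_{\Lambda^c}\|_F+\ve\|T\|_F)\|C\|_F$. Hence $\|T_{\Lambda^c}\|_F^2\ge\|C\|_F^2-2\ve\|T\|_F^2$. Since $\|T\|_H^2\ge\|T\|_F^2+(\kappa-1)\|T_{\Lambda^c}\|_F^2$, the quadratic form is at least
\[
\big(\|T\|_F^2-\|C\|_F^2\big)+(1-\theta)\kappa\|C\|_F^2-3\ve\kappa\|T\|_F^2,
\]
which is positive for $T\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
If $\kappa\le\sqrt\rho$, both constants equal $1$. In that case take constant weights and $A=I_n$ with $n\to\infty$. So assume $\kappa>\sqrt\rho$. Below, $P=Z(\sqrt\rho,0)$, and we let $\theta\to1$ and $\ve\to0$ subject to the condition in Lemma \ref{lemma-local}. Matrix errors $o(1)$ are measured in the Frobenius norm.

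We prove (2) first. An instance for a given $\kappa$ is also an instance for any larger value, and $\Gamma_2\to\infty$ as $\kappa\uparrow1+2\sqrt\rho$. So we may assume $\kappa<1+2\sqrt\rho$. Apply Proposition \ref{prop-frame} with $z=(1,1)/\sqrt2$. Let $W$ equal $1$ on $\Lambda$ and $\kappa$ elsewhere, and define $A$ by $W\odot(A-P)=Z(0,\theta\kappa)$. By Lemma \ref{lemma-local}, $P$ is a strict local minimizer.

Up to $o(1)$, entrywise multiplication by $W$ multiplies $Z(1,1)$ by $\kappa$ and fixes $Z(-1,1)$. Therefore
\[
A-P=Z\big(\tfrac{1-\kappa}2,\tfrac{1+\kappa}2\big)+o(1),\qquad
\|Z(x)\|_W^2=\tfrac\kappa2(x_1+x_2)^2+\tfrac12(x_1-x_2)^2+o(1).
\]
Let $\gamma=(1+2\sqrt\rho-\kappa)/(\kappa+1)$ and $Q=Z\big(0,\frac{1+\kappa}2-\gamma\frac{1-\kappa}2\big)$. Then $A-Q=\gamma Z\big(\frac{1+\kappa}2,\frac{1-\kappa}2\big)+o(1)$. The limiting quadratic form is symmetric in $x_1$ and $x_2$, so $F(P)/F(Q)\to\gamma^{-2}=\Gamma_2(\kappa,\rho)$.

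For (1), take $\lambda=1$ and apply Proposition \ref{prop-frame} with $z=y/\|y\|$, where $y=(\sqrt\rho,\theta\kappa)$. The matrix $S_0=Z(y)$ is small on $\Lambda$ but need not vanish there, so we cannot simply leave $\Lambda$ unobserved. We instead observe a small fraction of it.

Choose a prime $q\in[1/\ve,2/\ve]$. Let $B$ be the $0$--$1$ matrix of order $b=q^{t+1}$, indexed by $\mathbb F_q^t\times\mathbb F_q$, whose entry at $((u,\alpha),(v,\beta))$ is $1$ exactly when $\alpha+\beta=u\cdot v$. Each row and column has $q^t$ ones, and counting common ones gives $BB^T=q^tI+q^{t-1}(J_b-I\otimes J_q)$. Here $J_b$ and $J_q$ are all-ones matrices. Thus $\tilde B=B/q^t$ is doubly stochastic, $\|\tilde B-J_b/b\|_2\le q^{-t/2}$ and $\|\tilde B\|_F^2=q$.

Tensor $U,U',V,V'$ with the constant unit vector in $\R^b$, and replace each position of $\Lambda$ by a $b\times b$ block. The conclusions of Proposition \ref{prop-frame} persist, with $\bar Z(x)=Z(x)\otimes J_b/b$ in place of $Z(x)$. Writing $1_\Lambda$ for the indicator matrix of the original set $\Lambda$, put
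\[
W=(\kappa-1)(1_{\Lambda^c}\otimes J_b+1_\Lambda\otimes B),\qquad
S=(S_0)_{\Lambda^c}\otimes J_b/b+(S_0)_\Lambda\otimes\tilde B,
\]
and let $\bar P=\bar Z(\sqrt\rho,0)$ and $A=\bar P+S/(\kappa-1)$. The weights are binary, and $S$ vanishes wherever $W$ does. So the residual at $\bar P$ is
\[
S-\bar P=\bar Z(0,\theta\kappa)+R',\qquad R'=(S_0)_\Lambda\otimes(\tilde B-J_b/b).
\]
The rows and columns of $\tilde B-J_b/b$ sum to zero, and $\|R'\|_2\to0$ as $t\to\infty$. For large $t$, Lemma \ref{lemma-local} therefore shows that $\bar P$ is a strict local minimizer.

We have $\|R'\|_F^2\le q\ve^2\|y\|^2=o(1)$ and
\[
\|\bar Z(x)\|_W^2=(\kappa-1)\big(\|Z(x)_{\Lambda^c}\|_F^2+\|Z(x)_\Lambda\|_F^2/q\big)=(\kappa-1)\ip xz^2+o(1).
\]
Hence, for bounded $x$,
\[
F(\bar Z(x))=(\kappa-1)(a-\ip xz)^2+\|x\|^2+o(1),\qquad\text{where } a=\sqrt\rho\,z_1+\frac{\|y\|}{\kappa-1}.
\]
On the $i$-th coordinate axis, the main term has minimum $(\kappa-1)a^2/(1+(\kappa-1)z_i^2)$. The matrix $\bar P$ comes from the first axis. Let $Q$ come from the minimizer on the second axis, so that $\rank Q\le r$. Then
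\[
\frac{F(\bar P)}{F(Q)}\ge\frac{1+(\kappa-1)z_2^2}{1+(\kappa-1)z_1^2}-o(1)=\frac{\rho+\theta^2\kappa^3}{\kappa\rho+\theta^2\kappa^2}-o(1)\ \longrightarrow\ \Gamma_1(\kappa,\rho).\qedhere
\]
\end{proof}

\section{Proofs for Results in Section \ref{sec-compare}}\label{app-compare}

\begin{proof}[Proof of Proposition \ref{prop-svd}]
Scale so that $\lambda=1$. Put $S=W\odot A$, $f=F(0)$ and $b=\|S\|_{(k)}^2$. We may assume $f>0$. By \eqref{eq-expand}, $F(P_0)\le f-b/\kappa$. As in \eqref{eq-dual}, every $Q$ of rank at most $k$ satisfies $f=\ip S{A-Q}+\ip SQ\le\sqrt{F(Q)(f+b)}$. With $y=b/f$, we get
\[
F(P_0)/F_*\le(1-y/\kappa)(1+y)\le(\kappa+1)^2/(4\kappa).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-hard}]
We use the gap form of the APX-hardness of maximum cut and maximum independent set on cubic graphs (\cite{AK}, \cite{BeKa}). There is a $\delta>0$ such that, for either problem, given a cubic graph on $\nu$ vertices and an integer $t$, it is NP-hard to distinguish optimum at least $t$ from optimum at most $t-\delta\nu$.

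Take weights in $\{0,1\}$ and rational $\lambda$. With absolute constants $c_1,c_2,\lambda_1>0$, we establish the gap $1+c_1/\lambda^2$ for $\lambda\ge\lambda_1$, and the gap $c_2/\lambda$ for $\lambda<c_2$. This suffices for the following reason. Let $\lambda_*=1/(\kappa-1)$. Every $\lambda\ge\lambda_*$ is allowed in Problem \ref{prob-reg}, and $(\kappa-1)^2/\kappa=1/(\lambda_*(1+\lambda_*))$. If $\lambda_*\le c_2/4$, use the second gap with $\lambda\le2\lambda_*$. Otherwise use the first, with $\lambda$ between $\max\{\lambda_*,\lambda_1\}$ and twice that number.

\emph{The first gap.} Replace the graph by two disjoint copies, so that some maximum cut is a bisection. Let $\nu$ be the new number of vertices, $\chi$ the size of a maximum cut, and $k=\nu/2$. For each edge $uv$, give a matrix $X$ the two rows $(e_u+e_v)^T/\sqrt6$ and $(e_u-e_v)^T/\sqrt6$. Give a matrix $Y$ the same two rows in the opposite order. Then $X^TX=Y^TY=I_\nu$, and $A=YX^T$ is rational with zero diagonal. Let $W$ be $0$ on the diagonal and $1$ elsewhere. With $\ve=1/(1+\lambda)\le1/2$,
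\[
F(\ve Z)=(1-\ve)\nu+\ve\psi(Z),\qquad\psi(Z)=\|A-Z\|_F^2-\ve\|\diag Z\|^2 .
\]
For an orthogonal projection $\Pi$ of rank $k$, we have $\psi(Y\Pi X^T)=k-\frac\ve{18}\sum_{uv}(\Pi_{u,u}-\Pi_{v,v})^2$. By convexity on $[0,1]^\nu$, the sum is at most $\chi$. The bisection attains this value.

Let $Z$ minimize $\psi$ in rank at most $k$. Since $\psi(Z)\le k$ and $\|\diag Z\|\le\|A-Z\|_F$, we have $k\le\|A-Z\|_F^2\le k+\ve\nu$. Let $\Pi'$ be an orthogonal projection of rank $k$ with $Z\Pi'=Z$. Then
\[
\|A-Z\|_F^2-k=\|A\Pi'-Z\|_F^2+\big(k-\Tr X^T\Pi'X\big),
\]
so both terms on the right lie in $[0,\ve\nu]$. Let $\Pi$ be an orthogonal projection of rank $k$ whose range contains that of $X^T\Pi'X$. Then $\|\Pi'-X\Pi X^T\|_F^2=2(k-\Tr X^T\Pi'X)$, and hence $\|Z-Y\Pi X^T\|_F\le3\sqrt{\ve\nu}$. It follows that
\[
F_*=\nu-\ve k-\ve^2\chi/18+O(\ve^{5/2}\nu)
\]
with an absolute implied constant. Since $F_*\le\nu$, this gives the first gap for small $\ve$.

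\emph{The second gap.} Consider vectors $x=(x_V,x_E)$ with one coordinate for each vertex and each edge. Let $A(z)$ be the matrix with two rows for each edge $e=uv$, representing the linear forms
\[
x_u+x_v-x_e\qquad\text{and}\qquad x_u-x_v+z_ex_e .
\]
Give weight $0$ to the positions of the numbers $z_e$ and weight $1$ to all others. Let $A=A(0)$ and $k=5\nu/2-t$.

Suppose there is an independent set of size $t$. Choose $z_e=-1$ if $u$ is in the set, and $z_e=1$ otherwise. For each vertex of the set, the indicator vector of that vertex and its three edges lies in $\ker A(z)$. So $F_*\le F(A(z))=9\lambda\nu$.

Conversely, let $\rank P\le k$. Let $z$ list its entries of weight $0$, and put $\Delta=A(z)-P$ and $\eta=\|\Delta\|_F^2\le F(P)$. At most $4\eta$ singular values of $\Delta$ exceed $\frac12$. So $\ker P$ has a subspace of dimension $t'\ge t-4\eta$ on which $\|A(z)x\|\le\|x\|/2$. On this subspace $\|x_E\|\le\sqrt6\|x_V\|+\|x\|/2$, and hence $\|x\|\le7\|x_V\|$. It therefore has a basis matrix $K$ whose vertex part has orthonormal columns, with $\|K\|_2\le7$.

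Let $\eta_e$ be the total squared norm of the two rows of $A(z)K=\Delta K$ that belong to $e$. Then $\sum_e\eta_e\le49\eta$. Eliminating the row $K_e$ gives
\[
\|(z_e+1)K_u+(z_e-1)K_v\|^2\le(1+z_e^2)\eta_e .
\]
So the Gram matrix of the rows $K_u,K_v$ has one eigenvalue at most $\eta_e/2$, and its other eigenvalue is at most $1$. Choose a random set $I$ of $t'$ vertices with probability $\det(K_I)^2$. Under this determinantal measure, $\{u,v\}\subset I$ with probability equal to the determinant of that Gram matrix (\cite{Lyons}). Hence $I$ spans at most $25\eta$ edges on average, and the graph has an independent set of size at least $t-29\eta$. If the optimum is at most $t-\delta\nu$, we conclude that $F_*\ge\delta\nu/29$. This is the second gap, with $c_2=\delta/261$.
\end{proof}

\end{document}
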